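# Optimal Error Bounds for CUR Approximation with Cross Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross oversampling approximates a matrix from $r$ columns, $r$ rows, and an enlarged intersection block. Palkar and Babaee bounded its spectral error by $\sigma_{r+1}$ times a cubic expression in four sampling constants. We first prove a strictly smaller bound for their algorithm under the same hypotheses, and show that it is sharp up to an absolute factor. We then introduce a regularized core that reads the same entries. Its error bound is quadratic in the sampling constants of the singular vectors and needs no singular value gap. Finally, we determine the smallest worst-case error achievable by any method that reads these entries. An explicit reconstruction attains this value exactly. Its rank-$r$ CUR form is within a factor $\sqrt3$ of it, and within one percent when the oversampled constants are at least ten.

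## 1. Introduction

When matrix entries are expensive to evaluate, a low-rank approximation must be built from few of them. This happens, for example, at every step of a low-rank integrator for a nonlinear matrix differential equation [1, 6]. Once a sampling pattern is fixed, one can ask how accurate a given algorithm is, and how accurate any algorithm could be. We study both questions for cross oversampling.

### 1.1. CUR Decompositions

Let $A\in\mathbb R^{n\times s}$ have rank-$r$ truncated SVD $U\Sigma Y^T$. Select $r$ rows $\mathbf p$ and $r$ columns $\mathbf s$, and put $C=A(:,\mathbf s)$ and $R=A(\mathbf p,:)$. All norms are spectral or Euclidean unless indicated. The quality of the selection is measured by
$$\eta_p=\|U(\mathbf p,:)^{-1}\|,\qquad \eta_s=\|Y(\mathbf s,:)^{-1}\|.$$

Sorensen and Embree [2] bounded the error of $CC^\dagger AR^\dagger R$ by $(\eta_p+\eta_s)\sigma_{r+1}$. This approximation reads all of $A$. The cross approximation $CA(\mathbf p,\mathbf s)^{-1}R$ reads only $C$ and $R$, but can be unstable. Regularizing the inverse is a remedy that goes back to Goreinov, Tyrtyshnikov and Zamarashkin [3]; see also [4, 5].

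Another remedy is to sample additional whole rows or columns. For row oversampling, Park and Nakatsukasa [5, Corollary 3.4] obtain a product of two sampling constants. Hamm and Huang [7] and Huang [8] give perturbation bounds and local expansions when both rows and columns are oversampled.

### 1.2. Cross Oversampling

The CUR-CR-OS algorithm of Palkar and Babaee [1] enlarges the index sets to $\bar{\mathbf p}\supseteq\mathbf p$ and $\bar{\mathbf s}\supseteq\mathbf s$, with $m_r$ and $m_c$ extra indices. It reads $C$, $R$ and $A(\bar{\mathbf p},\bar{\mathbf s})$, which we call the *sampled entries*. Only $m_rm_c$ of them lie outside $C$ and $R$.

Let $Q_c$ and $Q_r$ be orthonormal bases for the ranges of $C$ and $R^T$. The algorithm returns $Q_cZ_{\rm os}Q_r^T$, with the least-squares core
$$Z_{\rm os}=Q_c(\bar{\mathbf p},:)^\dagger A(\bar{\mathbf p},\bar{\mathbf s})\,\big(Q_r(\bar{\mathbf s},:)^\dagger\big)^T.$$
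With $\bar\eta_p=\|Q_c(\bar{\mathbf p},:)^\dagger\|$ and $\bar\eta_s=\|Q_r(\bar{\mathbf s},:)^\dagger\|$, the main theorem of [1] is
$$\|A-Q_cZ_{\rm os}Q_r^T\|\le K_0\sigma_{r+1},\qquad K_0=\min\{\bar\eta_p(\eta_s+\eta_p\bar\eta_s),\ \bar\eta_s(\eta_p+\bar\eta_p\eta_s)\}.\tag{1.1}$$
Randomized versions of this core are analyzed in the Frobenius norm in [9, 10].

We will also use the oversampled constants of the singular vectors,
$$\zeta_p=\|U(\bar{\mathbf p},:)^\dagger\|\le\eta_p,\qquad \zeta_s=\|Y(\bar{\mathbf s},:)^\dagger\|\le\eta_s.$$

The closest earlier optimality result that we know is due to Zhang [11, Theorems 2 and 3], who studies this sampling pattern for tensors. Transcribed to matrices, his error factor has order $\zeta_p\zeta_s(\xi_p+\xi_s)$. Here $\xi_p=\|U(\bar{\mathbf p},:)U(\mathbf p,:)^{-1}\|\in[\eta_p/\zeta_p,\eta_p]$, and $\xi_s$ is analogous. His bounds have unspecified constants and require the signal to dominate the noise on the sampled blocks.

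### 1.3. Contributions

1. We replace $K_0$ by a strictly smaller constant $K_1$ for the same algorithm (Theorem 2.2). Its cubic term decays with the singular value gap. Whenever $\eta_p,\eta_s\ge2$, the bound is sharp within a factor 12 (Proposition 3.1).

2. Given a tolerance $\varepsilon\ge\sigma_{r+1}$, we construct from the sampled entries an approximation with error at most $K_2\varepsilon$, where
$$K_2\le\min\{\eta_p\eta_s,\ \zeta_p\eta_s+\zeta_s\eta_p\}.$$
Its rank-$r$ CUR form has error at most $(K_2^2+\eta_p^2+\eta_s^2)^{1/2}\varepsilon$ (Theorem 2.5). In particular, $K_2\le\zeta_p\zeta_s(\xi_p+\xi_s)$, with no condition on the signal strength.

3. We prove that $K_2$ is the exact minimax constant over all methods that read the sampled entries (Theorem 2.6). The use of $\zeta$ is essential: no method has a quadratic bound with $\bar\eta$ in its place (Proposition 3.2).

The bounds and the new core are developed in §2. Extremal examples are given in §3, and §4 summarizes the results.

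## 2. Methodology

### 2.1. Preliminaries

We assume throughout that $\sigma_r>0$ and that $\eta_p,\eta_s$ are finite. Then $C$ and $R$ have rank $r$. Write $\sigma=\sigma_{r+1}$ and $\gamma=\sigma_r/\sigma\in[1,\infty]$. The matrices $P,\bar P,S,\bar S$ consist of the identity columns indexed by $\mathbf p,\bar{\mathbf p},\mathbf s,\bar{\mathbf s}$. A semicolon denotes vertical stacking.

Complete $Q_c$ and $Q_r$ to orthogonal matrices and write
$$[Q_c\ Q_c^\perp]^TA\,[Q_r\ Q_r^\perp]=\begin{bmatrix}Z_{\rm opt}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$
The projection bounds of Sorensen and Embree [2, §4] state that
$$\|[A_{21}\ A_{22}]\|\le\eta_s\sigma,\qquad \|[A_{12};A_{22}]\|\le\eta_p\sigma.\tag{2.1}$$
For any core $Z$, estimating the two block rows of the error separately gives
$$\|A-Q_cZQ_r^T\|^2\le\|Z-Z_{\rm opt}\|^2+(\eta_p^2+\eta_s^2)\sigma^2.\tag{2.2}$$

### 2.2. Error analysis of the least-squares core

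The cubic term in (1.1) comes from the block $A_{22}$, so we estimate this block first.

**Lemma 2.1.** We have $\|A_{22}\|\le h\sigma$, where
$$h=1+\frac{\eta_p\eta_s}{\max\{\eta_p+\eta_s,\ \gamma\}}.$$

*Proof.* By (2.1) we may assume $\sigma>0$. Put $F=A-U\Sigma Y^T$ and $\mu_i=\sigma_i/\sigma$. Take unit vectors $f,g$ with $C^Tf=0$ and $Rg=0$, and set $\phi=U^Tf$ and $\psi=Y^Tg$.

The equation $C^Tf=0$ reads $Y(\mathbf s,:)\Sigma\phi=-S^TF^Tf$. Since $F^TU=0$, it follows that $\|\Sigma\phi\|^2\le\eta_s^2\sigma^2(1-\|\phi\|^2)$. The same argument applies to $g$, so
$$\sum_{i\le r}(\mu_i^2+\eta_s^2)\phi_i^2\le\eta_s^2,\qquad \sum_{i\le r}(\mu_i^2+\eta_p^2)\psi_i^2\le\eta_p^2.$$
By the Cauchy–Schwarz inequality,
$$\frac{|f^TAg|}{\sigma}\le1+\sum_{i\le r}\mu_i|\phi_i\psi_i|\le1+\max_{i\le r}\frac{\eta_p\eta_s\mu_i}{\sqrt{(\mu_i^2+\eta_p^2)(\mu_i^2+\eta_s^2)}}.$$
The denominator is at least $\mu_i(\eta_p+\eta_s)$, and also at least $\mu_i^2\ge\mu_i\gamma$. ∎

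**Theorem 2.2.** Suppose $\bar\eta_p,\bar\eta_s$ are finite. Put $\alpha=(\bar\eta_p^2-1)^{1/2}$, $\beta=(\bar\eta_s^2-1)^{1/2}$, and
$$d=\alpha\eta_s+\beta\eta_p+\min\{\alpha\beta h,\ (\bar\eta_p-1)\beta\eta_p,\ (\bar\eta_s-1)\alpha\eta_s\}.$$
Then
$$\|A-Q_cZ_{\rm os}Q_r^T\|\le K_1\sigma,\qquad K_1=(\eta_p^2+\eta_s^2+d^2)^{1/2}.$$
Moreover, $K_1<K_0$ and
$$K_1\le\bar\eta_p\eta_s+\bar\eta_s\eta_p+\alpha\beta h.\tag{2.3}$$

*Proof.* We have $(\bar P^TQ_c)^\dagger\bar P^T[Q_c\ Q_c^\perp]=[I\ X_c]$ for some $X_c$. This matrix has norm $\bar\eta_p$, so $\|X_c\|=\alpha$. The corresponding right factor is $[I;X_r]$, with $\|X_r\|=\beta$. Hence
$$Z_{\rm os}-Z_{\rm opt}=X_cA_{21}+A_{12}X_r+X_cA_{22}X_r.$$

By (2.1) and Lemma 2.1, its norm is at most $(\alpha\eta_s+\beta\eta_p+\alpha\beta h)\sigma$. Writing the last two terms as $[I\ X_c][A_{12};A_{22}]X_r$ gives instead the bound $(\alpha\eta_s+\bar\eta_p\beta\eta_p)\sigma$. Grouping the first and last terms gives the symmetric bound. Thus $\|Z_{\rm os}-Z_{\rm opt}\|\le d\sigma$, and (2.2) proves the error estimate.

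Since $\alpha\beta<\bar\eta_p\bar\eta_s$ and $1+\bar\eta_p^2\beta^2\le\bar\eta_p^2\bar\eta_s^2$,
$$K_1^2\le\bar\eta_p^2\eta_s^2+2\alpha\beta\bar\eta_p\eta_p\eta_s+(1+\bar\eta_p^2\beta^2)\eta_p^2<\bar\eta_p^2(\eta_s+\eta_p\bar\eta_s)^2.$$
Together with the symmetric inequality, this gives $K_1<K_0$. Finally, (2.3) follows from the triangle inequality for the vectors $(0,\eta_s,\alpha\eta_s)$, $(\eta_p,0,\beta\eta_p)$ and $(0,0,\alpha\beta h)$. ∎

If $\gamma\ge\eta_p\eta_s$, then $h\le2$ and the bound is quadratic. Without a gap, the cubic term does occur (§3.1), so removing it requires a different core.

### 2.3. Regularized cross oversampling

Choose $\varepsilon>0$ and $\tau\in(0,1]$, and put $\tau'=(1-\tau^2)^{1/2}$. The new core is computed in three steps.

1. Form the matrix $W$, of size $(2r+m_r)\times(2r+m_c)$, and its Tikhonov inverse $G$:
$$W=\begin{bmatrix}\tau A(\mathbf p,\mathbf s)&\tau'A(\mathbf p,\bar{\mathbf s})\\\tau'A(\bar{\mathbf p},\mathbf s)&-\tau A(\bar{\mathbf p},\bar{\mathbf s})\end{bmatrix},\qquad G=W^T(WW^T+\varepsilon^2I)^{-1}.$$

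2. With $L=[\tau P\ \ \tau'\bar P]$, $M=[\tau S\ \ \tau'\bar S]^T$, $C_0=[C\ \ 0]$ and $R_0=[R;0]$, define
$$\tilde A=\tau^{-1}\big[LR_0+C_0M-LWM+(C_0-LW)G(R_0-WM)\big].\tag{2.4}$$

3. Set $Z_{\rm reg}=Q_c^T\tilde AQ_r$ and return $Q_cZ_{\rm reg}Q_r^T$.

Only sampled entries are used, and $\tilde A$ need not be formed. Indeed, $Q_c^TL$, $Q_c^TC_0$, $MQ_r$ and $R_0Q_r$ can be read from the QR factors of $C$ and $R^T$. After those factorizations, the core costs $O((r+m_r+m_c)^3)$ operations.

### 2.4. Error analysis of the regularized core

For $1\le\zeta\le\eta$, define
$$N_\tau(\eta,\zeta)=\frac12\sum_{\pm}\sqrt{(\tau\eta\pm1)^2+(1-\tau^2)(\zeta^2-1)}.\tag{2.5}$$
The constant in our main result is
$$K_2=\min_{0<\tau\le1}\kappa(\tau),\qquad \kappa(\tau)=\frac{N_\tau(\eta_p,\zeta_p)\,N_\tau(\eta_s,\zeta_s)}{\tau}.\tag{2.6}$$

Every $2\times2$ matrix satisfies $2\|B\|=\sum_\pm(\|B\|_F^2\pm2|\det B|)^{1/2}$. Comparing Frobenius norms and determinants gives two representations:
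$$N_\tau=\left\|\begin{bmatrix}\tau\eta&\tau'\sqrt{\zeta^2-1}\\0&1\end{bmatrix}\right\|=\|H\Lambda_\tau\|,\tag{2.7}$$
where
$$H=\begin{bmatrix}0&\eta/\zeta\\\zeta&\sqrt{(\eta^2-\zeta^2)(1-\zeta^{-2})}\end{bmatrix},\qquad \Lambda_\tau=\begin{bmatrix}1&0\\0&\tau\end{bmatrix}.$$

The first representation shows that $N_\tau$ is nondecreasing in $\eta$ and $\zeta$. The second is valid for all $\tau>0$. Since $\|H\|=N_1=\eta$ and $H\Lambda_\tau^2H^T=\tau^2HH^T+(1-\tau^2)\zeta^2e_2e_2^T$, we have for $\tau\le1$
$$\max\{\zeta,\tau\eta\}\le N_\tau\le\sqrt{\zeta^2+\tau^2\eta^2}.$$
In particular, $\kappa(\tau)\ge1/\tau$, so the minimum in (2.6) exists and is continuous in the four constants. Evaluating at $\tau=1$ and at $\tau^2=\zeta_p\zeta_s/(\eta_p\eta_s)$ gives the upper bound in
$$\max\{\zeta_p\eta_s,\ \zeta_s\eta_p\}\le K_2\le\min\{\eta_p\eta_s,\ \zeta_p\eta_s+\zeta_s\eta_p\}.\tag{2.8}$$

We need two lemmas. The first bounds a regularized Schur complement. Its proof uses the familiar device of replacing a projector by the associated reflection, which saves a factor of two.

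**Lemma 2.3.** Let $\mathbb A=\begin{bmatrix}W&B\\D&X\end{bmatrix}$ be any real block matrix, and let $G=W^T(WW^T+\varepsilon^2I)^{-1}$. For all $f=[f_1;f_2]$ and $g=[g_1;g_2]$,
$$|f_2^T(X-DGB)g_2|\le\frac1{2\varepsilon}\big(\varepsilon^2\|f\|^2+\|\mathbb A^Tf\|^2\big)^{1/2}\big(\varepsilon^2\|g\|^2+\|\mathbb Ag\|^2\big)^{1/2}.$$

*Proof.* Put $J=[\varepsilon I;-W^T]$, $\Pi=J(J^TJ)^{-1}J^T$, and
$$a=[\varepsilon f_1;\ -W^Tf_1-D^Tf_2],\qquad b=[Wg_1+Bg_2;\ \varepsilon g_1].$$
Then $J^Ta=J^TJf_1+WD^Tf_2$ and $J^Tb=\varepsilon Bg_2$. Consequently,
$$a^T\Pi b=\varepsilon f_1^TBg_2+\varepsilon f_2^TDGBg_2,\qquad a^Tb=\varepsilon f_1^TBg_2-\varepsilon f_2^TDg_1.$$
These identities give
$$2\varepsilon f_2^T(X-DGB)g_2=a^T(I-2\Pi)b+\varepsilon f_2^T(Dg_1+Xg_2)+\varepsilon(B^Tf_1+X^Tf_2)^Tg_2.$$
The right side is the inner product of
$$[a;\ \varepsilon f_2;\ B^Tf_1+X^Tf_2]\quad\text{and}\quad[(I-2\Pi)b;\ Dg_1+Xg_2;\ \varepsilon g_2].$$
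Since $I-2\Pi$ is orthogonal, the norms of these vectors are the two square roots in the statement. ∎

The left side in Lemma 2.3 does not depend on $f_1$ or $g_1$. We use this freedom to remove the leading singular directions.

**Lemma 2.4.** For each unit $y\in\mathbb R^s$ there are $g',g''\in\ker Y^T$ such that $g'=y$ outside $\mathbf s$, $g''=y$ outside $\bar{\mathbf s}$, and
$$\tau^2\|g'\|^2+\tau'^2\|g''\|^2\le N_\tau(\eta_s,\zeta_s)^2.$$
The analogous statement holds for $U,\mathbf p,\bar{\mathbf p}$.

*Proof.* Write $\eta=\eta_s$ and $\zeta=\zeta_s$. Partition the rows of $Y$ and $y$ according to $\mathbf s$, $\bar{\mathbf s}\setminus\mathbf s$ and the remaining indices. With $\bar Y=[Y_1;Y_2]$, set
$$g'=[-Y_1^{-T}(Y_2^Ty_2+Y_3^Ty_3);\ y_2;\ y_3],\qquad g''=[-(\bar Y^\dagger)^TY_3^Ty_3;\ y_3].$$
Both vectors lie in $\ker Y^T$. From $Y_3^TY_3=I-\bar Y^T\bar Y$ we get $\|Y_3\|^2=1-\zeta^{-2}$, and hence $\|g''\|\le\zeta\|y_3\|$.

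For some unit vector $q$, the norm of the first block of $g'$ equals $(Y_2Y_1^{-1}q)^Ty_2+(Y_3Y_1^{-1}q)^Ty_3$. The numbers $\omega_i=\|Y_iY_1^{-1}q\|$ satisfy
$$\omega_2^2+\omega_3^2\le\eta^2-1,\qquad \omega_3\le\eta\sqrt{1-\zeta^{-2}}.$$
Therefore
$$\tau^2\|g'\|^2+\tau'^2\|g''\|^2\le\tau^2+\tau^2(\omega_2\|y_2\|+\omega_3\|y_3\|)^2+\tau'^2\zeta^2\|y_3\|^2\le\|\tau^2I+\Omega\Omega^T\|,$$
where $\Omega=\begin{bmatrix}\tau\omega_2&\tau\omega_3\\0&\tau'\zeta\end{bmatrix}$. The entries of $\tau^2I+\Omega\Omega^T$ are nonnegative and at most those of
$$\begin{bmatrix}\tau^2\eta^2&\tau\tau'\eta\sqrt{\zeta^2-1}\\\tau\tau'\eta\sqrt{\zeta^2-1}&1+\tau'^2(\zeta^2-1)\end{bmatrix}.$$
This is the Gram matrix of the first matrix in (2.7), so its norm is $N_\tau^2$. ∎

**Theorem 2.5.** For every $\varepsilon>0$ and $\tau\in(0,1]$,
$$\|A-\tilde A\|\le\kappa(\tau)\,\frac{\varepsilon^2+\sigma^2}{2\varepsilon}.\tag{2.9}$$
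In particular, if $\varepsilon\ge\sigma$ and $\tau$ minimizes $\kappa$, then
$$\|A-\tilde A\|\le K_2\varepsilon,\qquad \|A-Q_cZ_{\rm reg}Q_r^T\|\le\sqrt{K_2^2+\eta_p^2+\eta_s^2}\;\varepsilon.\tag{2.10}$$
These statements remain valid when the four constants are replaced by upper bounds satisfying $\zeta_p\le\eta_p$ and $\zeta_s\le\eta_s$.

*Proof.* Define
$$\mathbb A=\begin{bmatrix}\tau A&\tau'A\\\tau'A&-\tau A\end{bmatrix},\quad \mathbb P=\operatorname{diag}(P,\bar P),\quad \mathbb S=\operatorname{diag}(S,\bar S),\quad T_k=[\tau I_k;\tau'I_k].$$
Then $W=\mathbb P^T\mathbb A\mathbb S$ is a submatrix of $\mathbb A$. Its regularized Schur complement, padded with zeros, is
$$\mathbb E=(I-\mathbb P\mathbb P^T)(\mathbb A-\mathbb A\mathbb SG\mathbb P^T\mathbb A)(I-\mathbb S\mathbb S^T).$$
We have $T_n^T\mathbb A=[A\ 0]$, $\mathbb AT_s=[A;0]$, $T_n^T\mathbb P=L$ and $\mathbb S^TT_s=M$. Expanding and comparing with (2.4) gives
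$$T_n^T\mathbb ET_s=\tau(A-\tilde A).$$

Fix unit vectors $x$ and $y$. Take $g',g''$ from Lemma 2.4 and put $g=[\tau g';\tau'g'']$. Construct $f$ from $x$ in the same way. Then $g-T_sy\in\operatorname{range}\mathbb S$ and $f-T_nx\in\operatorname{range}\mathbb P$, so
$$\tau\,x^T(A-\tilde A)y=f^T\mathbb Eg.$$

The matrix $\begin{bmatrix}\tau&\tau'\\\tau'&-\tau\end{bmatrix}$ is orthogonal, and $g',g''\in\ker Y^T$. Hence
$$\|\mathbb Ag\|^2=\tau^2\|Ag'\|^2+\tau'^2\|Ag''\|^2\le\sigma^2\|g\|^2.$$
Likewise $\|\mathbb A^Tf\|\le\sigma\|f\|$. After permuting $W$ to the leading position, Lemma 2.3 yields
$$|f^T\mathbb Eg|\le\frac{\varepsilon^2+\sigma^2}{2\varepsilon}\,\|f\|\,\|g\|.$$
The norm bounds of Lemma 2.4 now prove (2.9).

Since $\|Z_{\rm reg}-Z_{\rm opt}\|\le\|\tilde A-A\|$, inequality (2.2) gives (2.10). The last assertion follows from the monotonicity of $N_\tau$. ∎

The constants $\zeta_p,\zeta_s$, like $\eta_p,\eta_s$, depend on the singular vectors. In time integration they can be estimated from the previous step. Inequality (2.9) holds whatever parameters such estimates produce.

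A large gap makes $\zeta$ close to $\bar\eta$. Indeed, Weyl's inequality and (2.1) give
$$|\zeta_p^{-1}-\bar\eta_p^{-1}|\le\|UU^T-Q_cQ_c^T\|=\|(Q_c^\perp)^TAY\Sigma^{-1}\|\le\eta_s/\gamma.$$

Without a gap either constant can be the larger, but the two cores are easily combined. Suppose that (2.9) certifies $\|Z_{\rm reg}-Z_{\rm opt}\|\le\rho$. Move from $Z_{\rm reg}$ toward $Z_{\rm os}$ by the distance $\min\{\rho,\|Z_{\rm os}-Z_{\rm reg}\|\}$, and call the result $Z_*$. The triangle inequality gives $\|Z_*-Z_{\rm os}\|\le\|Z_{\rm os}-Z_{\rm opt}\|$, and therefore
$$\|Z_*-Z_{\rm opt}\|\le2\min\{\rho,\ \|Z_{\rm os}-Z_{\rm opt}\|\}.$$

### 2.5. Optimality

Fix index sets with $1\le m_r<n-r$ and $1\le m_c<s-r$. Fix also numbers $\varepsilon>0$, $1<\zeta_p\le\eta_p$ and $1<\zeta_s\le\eta_s$. Let $\mathcal C$ be the class of matrices with $\sigma_{r+1}\le\varepsilon$ and $\sigma_r>\sigma_{r+1}$ whose four constants are at most these numbers.

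A *method* is any matrix-valued function $\Phi$ of the sampled entries. It may depend on all the fixed numbers, and its output may have any rank.

**Theorem 2.6.** For every $r\ge1$,
$$\inf_\Phi\ \sup_{A\in\mathcal C}\|A-\Phi(A)\|=K_2\varepsilon.$$
The infimum is attained by (2.4). The rank-$r$ approximation $Q_cZ_{\rm reg}Q_r^T$ attains it within the factor $(1+\zeta_p^{-2}+\zeta_s^{-2})^{1/2}$.

*Proof.* The upper bounds follow from Theorem 2.5 and (2.8). For the lower bound we use the two-point argument of optimal recovery [12].

By scaling and continuity of $K_2$, it suffices to treat $1<\zeta_p<\eta_p$ and $1<\zeta_s<\eta_s$, and to construct pairs $A_\pm(\mu)$ with the following properties:

- Their sampled entries agree, and $\|A_+-A_-\|\ge2K_2$.
- As $\mu\to\infty$, their four constants tend to the prescribed numbers, $\sigma_r\to\infty$, and $\limsup\sigma_{r+1}\le1$.

Indeed, we can apply this construction with slightly smaller numbers and scale by slightly less than $\varepsilon$. For large $\mu$ both matrices then lie in $\mathcal C$, and any method errs by at least half their distance on one of them.

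*Step 1: an extremal contraction.* Let $H_p,H_s$ be the matrices in (2.7) for the two pairs of constants. We find $F\in\mathbb R^{2\times2}$ with
$$\|F\|\le1,\qquad F_{22}=0,\qquad \|H_pFH_s^T\|\ge K_2.\tag{2.11}$$

Let $\tau_*$ attain (2.6). Choose unit leading left singular vectors $x,y$ of $H_p\Lambda_{\tau_*}$ and $H_s\Lambda_{\tau_*}$. The matrices $H\Lambda_{\tau_*}^2H^T$ have positive entries, so by Perron's theorem we may take $x$ and $y$ positive. Then $f=H_p^Tx$ and $g=H_s^Ty$ are positive as well. Put $\psi(\tau)=\tau^{-1}\|\Lambda_\tau f\|\,\|\Lambda_\tau g\|$, so that
$$\psi(\tau)^2=\tau^{-2}f_1^2g_1^2+\tau^2f_2^2g_2^2+f_1^2g_2^2+f_2^2g_1^2.$$

We have $\psi\le\kappa$ for all $\tau>0$, with equality at $\tau_*$. Both functions are differentiable near $\tau_*$, because the radicands in (2.5) are positive there. Hence $\psi'(\tau_*)=\kappa'(\tau_*)$.

If $\tau_*<1$, this derivative vanishes. Thus $\tau_*^2f_2g_2=f_1g_1$ and $K_2=f_1g_2+f_2g_1$. Take $F=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

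If $\tau_*=1$, the derivative is nonpositive. Thus $f_2g_2\le f_1g_1$ and $K_2=\|f\|\,\|g\|$. With $f_\perp=(-f_2,f_1)^T$ and $g_\perp=(-g_2,g_1)^T$, take
$$F=\frac1{\|f\|\,\|g\|}\Big(fg^T-\frac{f_2g_2}{f_1g_1}f_\perp g_\perp^T\Big).$$

In both cases $\|F\|=1$, $F_{22}=0$ and $f^TFg=K_2$. This proves (2.11).

*Step 2: the pair.* First let $r=1$, $n=s=3$, $\mathbf p=\mathbf s=[1]$ and $\bar{\mathbf p}=\bar{\mathbf s}=[1,2]$. Define the unit vector
$$u=\Big(\eta_p^{-1},\ \sqrt{\zeta_p^{-2}-\eta_p^{-2}},\ \sqrt{1-\zeta_p^{-2}}\Big)^T,$$
whose sampling constants are $\eta_p$ and $\zeta_p$. Let $\hat H_p=[0;H_p]\in\mathbb R^{3\times2}$. Define $v$ and $\hat H_s$ analogously, and set
$$\Delta=\hat H_pF\hat H_s^T,\qquad A_\pm=\mu uv^T\pm\Delta.$$

The first row and first column of $\Delta$ vanish, and $F_{22}=0$ gives $\Delta_{22}=0$. Thus the sampled entries agree. By (2.11), $\|A_+-A_-\|\ge2K_2$. As $\mu\to\infty$, the leading singular vectors tend to $u$ and $v$.

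It remains to bound $\sigma_2$. With $z=\big(\sqrt{\zeta_p^2-1},\sqrt{\eta_p^2-\zeta_p^2}\big)^T$, direct multiplication gives
$$\hat H_p^Tu=z,\qquad \hat H_p^T\hat H_p=I+zz^T.$$
Hence $(I-uu^T)\hat H_p$ has orthonormal columns, and so does $(I-vv^T)\hat H_s$. It follows that $\Delta_0=(I-uu^T)\Delta(I-vv^T)$ has norm at most one. Writing $\Delta=\Delta_0+av^T+ub^T$, we obtain
$$A_\pm=\mu(u\pm a/\mu)(v\pm b/\mu)^T\pm\Delta_0-ab^T/\mu.$$
Therefore $\sigma_2(A_\pm)\le1+O(1/\mu)$.

For general sizes, place this block on one selected, one oversampled and one unsampled row, and likewise for the columns. Put $\mu I_{r-1}$ on the other selected indices and zeros elsewhere. ∎

The theorem also tells us exactly when the extra entries improve the worst case.

**Corollary 2.7.** In the setting of Theorem 2.6, $K_2<\eta_p\eta_s$ if and only if
$$\frac{\zeta_p^2-1}{\eta_p^2-1}+\frac{\zeta_s^2-1}{\eta_s^2-1}<1.$$
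Otherwise the choice $\tau=1$, for which (2.4) depends only on $C$ and $R$, is optimal.

*Proof.* The function $\log N_\tau=\max_{\|x\|=1}\log\|\Lambda_\tau H^Tx\|$ is convex in $\log\tau$, and hence so is $\log\kappa$. By (2.5), the derivative of $\log N_\tau$ at $\tau=1$ is $1-(\zeta^2-1)/(\eta^2-1)$. The stated condition therefore says exactly that $\kappa'(1)>0$. Since $\kappa(1)=\eta_p\eta_s$, convexity completes the proof. ∎

## 3. Demonstration Cases

### 3.1. Sharpness for the Least-Squares Core

**Proposition 3.1.** Let $r\ge1$, $\eta_p,\eta_s\ge2$ and $\bar\eta_p,\bar\eta_s\ge1$. There is a matrix, with nested index sets and exactly these constants, for which
$$\|A-Q_cZ_{\rm os}Q_r^T\|\ge\alpha\beta\,\frac{\eta_p\eta_s}{\eta_p+\eta_s}\,\sigma.\tag{3.1}$$
There is also one for which the error is at least $K_1\sigma/12$. In both cases $\sigma=1$.

*Proof.* It suffices to treat $r=1$, since a selected diagonal block $\mu I_{r-1}$ can be appended. Put $t_p=(\eta_p^2-1)^{1/2}$ and $t_s=(\eta_s^2-1)^{1/2}$. For $1<\mu\le t_pt_s$, let
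$$k=\frac{\mu}{t_pt_s},\quad k'=\sqrt{1-k^2},\quad \nu_p=\sqrt{\mu^2+t_p^2},\quad \nu_s=\sqrt{\mu^2+t_s^2},\quad A=\begin{bmatrix}\mu&0&0\\0&-k&k'\\0&k'&k\end{bmatrix}.$$
Then $U=Y=e_1$ and $\sigma=1$. Consider the orthonormal basis
$$a_p=(1,t_p,0)^T/\eta_p,\qquad b_p=(\mu,-kt_s,k't_s)^T/\nu_s,\qquad c_p=a_p\times b_p.$$
Define $a_s,b_s,c_s$ by exchanging the subscripts. Take
$$P=a_p,\quad \bar P=[a_p\ \ (b_p+\alpha c_p)/\bar\eta_p],\quad S=a_s,\quad \bar S=[a_s\ \ (b_s+\beta c_s)/\bar\eta_s].$$
Orthogonal changes of the row and column coordinates turn these into nested indexing matrices, without changing any constant or the error norm.

We have $Q_c=b_p$ and $Q_r=b_s$, so the four constants are as prescribed. Moreover, $Z_{\rm os}=(b_p+\alpha c_p)^TA(b_s+\beta c_s)$. Multiplication gives
$$\eta_p\,c_p^TAb_s=\eta_s\,b_p^TAc_s=\frac{k't_pt_s(\mu^2-1)}{\nu_p\nu_s},\qquad c_p^TAc_s=\frac{\mu\eta_p\eta_s}{\nu_p\nu_s}.$$
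The error $E$ satisfies $c_p^TEb_s=c_p^TAb_s$, $b_p^TEc_s=b_p^TAc_s$, and
$$-b_p^TEb_s=\alpha\,c_p^TAb_s+\beta\,b_p^TAc_s+\alpha\beta\,c_p^TAc_s.$$
All three terms are nonnegative. Considering $Eb_s$ and $E^Tb_p$, we get
$$\|E\|\ge\max\{\bar\eta_p\,c_p^TAb_s,\ \ \bar\eta_s\,b_p^TAc_s,\ \ \alpha\beta\,c_p^TAc_s\}.$$

For $\mu=\sqrt{t_pt_s}$ we have $c_p^TAc_s=\eta_p\eta_s/(t_p+t_s)$, which proves (3.1).

For $\mu=t_pt_s/\sqrt2$ we have $\nu_p\nu_s\le\frac53\mu^2$, $\mu^2-1\ge\frac79\mu^2$ and $k't_pt_s=\mu\ge3\eta_p\eta_s/(4\sqrt2)$. Hence $\|E\|\ge\frac15\max\{\bar\eta_p\eta_s,\bar\eta_s\eta_p\}$.

Finally, $h\le2\eta_p\eta_s/(\eta_p+\eta_s)$ for every gap. By (2.3), $K_1$ is at most $5+5+2=12$ times the larger of the two errors. ∎

This example also separates the two cores. Take $\eta_p=\eta_s=\eta$, $\bar\eta_p=\bar\eta_s=\bar\eta$ and $\mu=\sqrt{t_pt_s}$. The first entries of $a_p,b_p,c_p$ are $\eta^{-1}$, $2^{-1/2}$ and $(\frac12-\eta^{-2})^{1/2}$. Thus $\|\bar P^Te_1\|^2\ge\frac12$, and $\zeta_p=\zeta_s\le\sqrt2$. With $\varepsilon=1$ and the optimal $\tau$,
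$$\|A-Q_cZ_{\rm os}Q_r^T\|\ge\tfrac12(\bar\eta^2-1)\,\eta,\qquad \|A-Q_cZ_{\rm reg}Q_r^T\|\le\sqrt{10}\,\eta.$$
The ratio is unbounded in $\bar\eta$. At the threshold $\bar\eta=10$ used in [1], it exceeds 15.

### 3.2. A Cubic Lower Bound for Every Method

The next example shows why Theorem 2.5 must be stated in terms of $\zeta$.

**Proposition 3.2.** Let $r=2$, let $a\to\infty$, and let $\eta\ge a^2$. There are pairs of symmetric $4\times4$ matrices with identical sampled entries and
$$\eta_p=\eta_s\sim\eta,\qquad \bar\eta_p=\bar\eta_s\sim\sqrt2\,a,\qquad \sigma_3\le2,$$
whose distance is at least $2a^2\eta$. On one matrix of each pair, any given method therefore has error at least $(\frac14-o(1))\,\bar\eta_p\bar\eta_s\eta_p\,\sigma_3$.

*Proof.* Take $\mathbf p=\mathbf s=[1,2]$ and $\bar{\mathbf p}=\bar{\mathbf s}=[1,2,3]$. Put
$$w=e_3/a+e_4,\qquad u=w+e_1/\eta,\qquad B=e_2e_2^T+e_2e_3^T+e_3e_2^T,$$
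$$A_\pm=\mu uu^T+B\pm\eta(a^2ww^T-e_3e_3^T).$$
The two matrices differ only at the unsampled positions $(3,4)$, $(4,3)$ and $(4,4)$. The last difference is $2a^2\eta$. Their selected columns span $u$ and $e_2+e_3$, so
$$\bar\eta_p^2=1+\big(\eta^{-2}+\tfrac12a^{-2}\big)^{-1}\sim2a^2.$$

Let $\Pi$ be the orthogonal projector onto $u^\perp$, and note that $\Pi w=-\Pi e_1/\eta$. As $\mu\to\infty$, the leading eigenvector of $A_\pm$ tends to $u/\|u\|$. The remaining eigenvalues and spectral subspaces tend to those of $\Pi B_\pm\Pi$ on $u^\perp$, where
$$B_\pm=\mp\eta\,e_3e_3^T+\big(B\pm(a^2/\eta)e_1e_1^T\big).$$

The term in parentheses has norm at most $(1+\sqrt5)/2<2$. Hence $\Pi B_\pm\Pi$ has one eigenvalue $\lambda$ with $|\lambda|\sim\eta$, and its other eigenvalues have modulus below 2. The unit eigenvector $z$ for $\lambda$ satisfies $|z_3|\to1$. The first two rows of $\lambda z=\Pi B_\pm z$ read
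$$\lambda z_1=\pm(a^2/\eta)z_1+O(1/a),\qquad \lambda z_2=z_2+z_3.$$
Thus $\eta z_1\to0$ and $\eta|z_2|\to1$. Choosing $\mu$ large enough for each $a$ and $\eta$, we obtain $\sigma_3\le2$ and, up to column signs, $\eta\,U(\mathbf p,:)\to I$. ∎

### 3.3. Comparison of the Bounds

The table lists the guaranteed multiples of $\sigma$, rounded up, when $\eta_p=\eta_s=100$ and $\bar\eta_p=\bar\eta_s=\zeta_p=\zeta_s=10$. The last two rows use $\varepsilon=\sigma$.

| Approximation | Bound | Factor |
|---|---|---:|
| Least-squares core | (1.1), from [1] | 11000 |
| Least-squares core, any gap | Theorem 2.2 | 7041 |
| Least-squares core, $\gamma\ge10^4$ | Theorem 2.2 | 2193 |
| Regularized rank-$r$ core, any gap | Theorem 2.5 | 1991 |
| Best possible method | Theorem 2.6 | 1986 |

## 4. Conclusions

The error bound of [1] can be strictly reduced without changing the algorithm or its hypotheses. A cubic term remains, and no method avoids it when oversampling is measured only by the computable indicators $\bar\eta_p$ and $\bar\eta_s$.

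When oversampling is measured on the singular vectors, the worst-case error is exactly $K_2\varepsilon$, and $K_2$ is at most quadratic in the sampling constants. One small regularized solve attains it. The method needs a tolerance and bounds on the sampling constants, but no additional entries and no singular value gap. For output restricted to rank-$r$ CUR form, our results determine the optimal constant only up to the factor $(1+\zeta_p^{-2}+\zeta_s^{-2})^{1/2}$.
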